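# Matrix Adaptation Can Destroy Noise-Limited Accuracy: A Counterexample for the (1+1)-CMA-ES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kimiaei and Yousefi proved that an evolution strategy whose transformation matrix is the identity reaches gradient norm $\mathcal O(\sqrt{L\omega})$ on $L$-smooth functions under noise of size $\omega$. We show that this guarantee does not extend to the standard elitist strategy with an adapted matrix, the (1+1)-CMA-ES with default parameters. In every fixed dimension $n\ge2$ and for all small $\omega$, we construct a nonconvex function with a single stationary point whose smoothness constant and initial gap are $\omega^{-o(1)}$. Under independent uniform noise, and with any prescribed probability below one, the strategy converges to a nonstationary point, and the gradient norm at its iterates never falls below $1$. After normalization, its worst-case accuracy is at least $\exp(-K\sqrt{\log(1/\omega)})$, which eventually exceeds every positive power of $\omega$. Adding a sufficient descent test and a minimum step-size of order $\sqrt\omega$ does not repair this within any fixed polynomial budget. With the identity matrix, the same strategy reaches gradient norm $\omega^{1/3}$ on the same functions.

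## 1 Introduction

We study the derivative-free optimization (DFO) problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $g:=\nabla f$ is $L$-Lipschitz and an evaluation returns a value $\tilde f(x)$ within $\omega$ of $f(x)$. The smallest gradient norm that a method can guarantee in this setting is its *noise-limited accuracy*.

Matrix adaptation evolution strategies (`MAES`) [3, 10] multiply Gaussian vectors by a matrix learned from earlier steps. Kimiaei and Yousefi [11] introduced a related method, `DAES`, and proved that it reaches accuracy $\mathcal O(\sqrt{L\omega})$ with high probability, with a constant depending on $n$ and on the tuning parameters. `DAES` uses a sufficient descent test and a minimum step-size, and it replaces the learned matrix by the identity. The last choice is presented as a simplification, and the learned matrix is mentioned as a possible reason why a competing solver performs better. We ask whether the guarantee survives when the matrix is learned.

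The convergence results closest to this question restrict the matrix or the directions. Akimoto, Auger, Glasmachers and Morinaga [1] prove linear convergence of elitist strategies when the condition number of the covariance is kept bounded. Diouane, Gratton and Vicente [4] combine sufficient decrease with density assumptions on the directions. For the isotropic (1+1) strategy, explicit rates on quadratics are given in [13], and complexity of order $\varepsilon^{-2}$ on smooth nonconvex functions in [14].

On the negative side, Glasmachers [6] gives examples of premature convergence of the isotropic strategy. Arnold and Beyer [2] show how a stored, spuriously good value lowers its success rate. Deterioration of the covariance under strong noise has been observed experimentally [9], and the tendency of random matrix products to become ill-conditioned is classical [5]. Our example also resembles McKinnon's [12], in which the Nelder–Mead simplex collapses at a nonstationary point. We know of no earlier proof that a standard covariance adaptation method has noise-limited accuracy worse than every power of $\omega$.

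### 1.1 Our Contribution

We analyze the (1+1)-CMA-ES of Igel, Suttorp and Hansen [10], including its evolution path and its smoothed success rule. We allow two optional safeguards modeled on those of `DAES`. We then compare the method with its own identity-matrix version, so that the matrix is the only difference.

With the identity, the accuracy is a power of $\omega$, and a suitable minimum step-size gives $\mathcal O(\sqrt{L\omega})$ (Theorem 1). With the adapted matrix, no power of $\omega$ can be guaranteed, even with a factor polynomial in $L$ and the initial gap (Theorem 2).

The main idea is to set the two adaptation mechanisms against each other. Fine ripples on a slope reject a chosen fraction of the downhill steps. We choose this fraction so that the step-size rule and the matrix update almost cancel in the downhill direction. Over $N$ iterations, the step length then changes by a factor of only $e^{\mathcal O(\sqrt N)}$, while the relative width of the sampling distribution shrinks by $e^{-\Omega(N)}$. The run enters a well-conditioned quadratic region able to move only along a line. Noise stops it before the matrix can recover.

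### 1.2 Notation and Organization

We write $\|\cdot\|$ for the Euclidean norm, $\preceq$ for the semidefinite order, and $\mathbb E_\ell,\mathbb P_\ell$ for conditioning on the history before iteration $\ell$. We put $T:=\log(1/\omega)$. The constants $K,\kappa>0$ and $\varrho\in(0,1)$ may change from line to line. They depend only on the parameters declared fixed, and never on $\omega$.

Section 2 describes the method. Section 3 states the results and constructs the example. Section 4 discusses their scope. The supporting proofs are in Appendix A.

## 2 The Elitist Matrix Adaptation Strategy

The state consists of an iterate $x^\ell$, its stored noisy value $\tilde f^\ell$, a step-size $\sigma_\ell$, a covariance matrix $C_\ell$, an evolution path $p_\ell$, and a smoothed success rate $\nu_\ell$. Initially,
$$x^0=0,\quad \tilde f^0=\tilde f(x^0),\quad \sigma_0=1,\quad C_0=I,\quad p_0=0,\quad \nu_0=2/11 .$$
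The parameters are
$$d=1+\frac n2,\qquad c=\frac2{n^2+6},\qquad c_c\in\Big[\frac2{n+2},1\Big],\qquad \tilde\beta\ge0,\qquad \alpha_{\min}\in[0,1].$$
We write $\Sigma_\ell:=\sigma_\ell^2C_\ell$.

### 2.1 Mutation and Selection Phases

Let $M_\ell$ be a transformation matrix with $M_\ell M_\ell^T=C_\ell$. Draw $z_\ell\sim\mathcal N(0,I)$ and evaluate the trial point $y^\ell:=x^\ell+\sigma_\ell M_\ell z_\ell$. The iteration is *successful*, written $S_\ell=1$, if
$$\tilde f(y^\ell)\le\tilde f^\ell-\tilde\beta\|y^\ell-x^\ell\|^2. \tag{1}$$
In that case $y^\ell$ and its noisy value replace $x^\ell$ and $\tilde f^\ell$. Otherwise $S_\ell=0$ and both are kept.

### 2.2 Adaptation Phase

Set $\nu_{\ell+1}:=\frac{11}{12}\nu_\ell+\frac1{12}S_\ell$, and define
$$h_\ell:=\mathbf 1\{\nu_{\ell+1}<0.44\},\qquad a_\ell:=1-c+(1-h_\ell)\,c\,c_c(2-c_c)\in[1-c,1].$$
After a failure, $p_\ell$ and $C_\ell$ are unchanged. After a success,
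$$p_{\ell+1}:=(1-c_c)p_\ell+h_\ell\sqrt{c_c(2-c_c)}\,M_\ell z_\ell,\qquad C_{\ell+1}:=a_\ell C_\ell+c\,p_{\ell+1}p_{\ell+1}^T. \tag{2}$$
In both cases,
$$\sigma_{\ell+1}:=\max\Big\{\sigma_\ell\exp\Big(\frac{11\nu_{\ell+1}-2}{9d}\Big),\ \frac{\alpha_{\min}}{\sqrt{\operatorname{tr}C_{\ell+1}}}\Big\}. \tag{3}$$

We call this method `ES-M`. The method that omits (2), so that $C_\ell\equiv I$, is `ES-I`.

For $\tilde\beta=\alpha_{\min}=0$ and $c_c=2/(n+2)$, `ES-M` is the (1+1)-CMA-ES with the defaults of [10]. Taking $c_c=1$ gives the Cholesky variant of that paper. A positive $\tilde\beta$ adds a sufficient descent test. A positive $\alpha_{\min}$ bounds the root-mean-square step length from below. We call this bound *active* when the second term in (3) is strictly larger than the first.

**Lemma 1 (One-step bounds).** Let $\hat\sigma_\ell:=\sigma_\ell\exp(121\nu_\ell/(9d))$. The following hold for both methods.

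1. We have $\sigma_\ell\le\hat\sigma_\ell\le e^7\sigma_\ell$ and
$$\frac{11S_\ell-2}{9d}\le\log\frac{\hat\sigma_{\ell+1}}{\hat\sigma_\ell}\le1 .$$
The left inequality is an equality unless the bound is active, which requires $\operatorname{tr}\Sigma_\ell\le2\alpha_{\min}^2$.
2. We have $(1-c)C_\ell\preceq C_{\ell+1}\preceq(3+\|z_\ell\|^2)C_\ell$, and $1-c\ge e^{-1/(2d)}$.

**Proof:** See Appendix A.1.

## 3 Analytical Study

### 3.1 Assumptions

We use the assumptions of [11] on the objective and on the size of the noise.

- $(\mathbf{A_S})$ The level set $\{x:f(x)\le f(x^0)\}$ is compact.
- $(\mathbf{A_L})$ The gradient $g$ is $L$-Lipschitz on $\mathbb R^n$.
- $(\mathbf{A_N})$ Every evaluation satisfies $|\tilde f(x)-f(x)|\le\omega$.

Let $\underline f:=\min f$ and $\Delta:=f(x^0)-\underline f$.

The upper bound permits arbitrary noise satisfying $(\mathbf{A_N})$. The lower bound needs only ***uniform noise***: each evaluation returns $f(x)+\omega U$, with a fresh $U$ uniform on $[-1,1]$. Almost surely no point is evaluated twice, so each run is consistent with a function $\tilde f$ satisfying $(\mathbf{A_N})$.

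### 3.2 Complexity with the Identity Matrix

The first theorem is our control case. It is a bounded-noise counterpart of [14], with no attempt to optimize the dependence on $n$.

**Theorem 1 (Identity matrix).** There is $K=K(n)$ with the following property. Suppose that $(\mathbf{A_S})$, $(\mathbf{A_L})$ and $(\mathbf{A_N})$ hold, that $\tilde\beta\le L$, and that
$$K(\sqrt{L\omega}+L\alpha_{\min})\le\varepsilon\le L .$$
Let $\ell_\varepsilon$ be the first iteration of `ES-I` with $\|g(x^\ell)\|\le\varepsilon$. Then, for every $N\ge1$,
$$\mathbb P(\ell_\varepsilon>N)\le\frac KN\Big(1+\frac{L\Delta}{\varepsilon^2}+\log\frac L\varepsilon\Big)+K\Big(1+\frac{L\Delta}{\varepsilon^2}\Big)\Big(\frac{L\omega}{\varepsilon^2}\Big)^{n+2}. \tag{4}$$
The last term can be omitted if $\varepsilon\alpha_{\min}\ge K\omega$.

**Proof:** See Appendix A.2.

In particular, $\alpha_{\min}=\sqrt{\omega/L}$ gives the accuracy $\mathcal O(\sqrt{L\omega})$ of `DAES`.

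### 3.3 Stagnation with the Adapted Matrix

From now on, fix $n\ge2$, $c_c$, $\gamma\in(0,1)$, $\tilde\beta\in[0,1]$, $\bar\alpha\ge0$ and $A\ge1$. Put
$$\alpha_{\min}:=\bar\alpha\sqrt\omega,\qquad \ell_{\max}:=\begin{cases}\infty,&\bar\alpha=0,\\ \lceil\omega^{-A}\rceil,&\bar\alpha>0.\end{cases} \tag{5}$$
This includes the unmodified method. It also includes settings that satisfy the condition $\omega<\tilde\beta\alpha_{\min}^2/2$ of [11].

We first show that the matrix can collapse at nearly constant step length (Proposition 1). We next show that a collapsed matrix does not recover on a noisy quadratic (Proposition 2). Finally, we construct one function that produces both phases (Theorem 2).

#### 3.3.1 Collapse at Nearly Constant Step Length

The ***slope process*** with parameter $q$ is `ES-M` with $\alpha_{\min}=0$ and with (1) replaced by
$$S_\ell:=B_\ell\,\mathbf 1\{y_1^\ell>x_1^\ell\},$$
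where each $B_\ell$ is a fresh Bernoulli variable of mean $q$. For $C=C_\ell$ and $i\ge2$, define the step length, tilts and relative widths by
$$s_\ell:=\sigma_\ell\sqrt{C_{11}},\qquad b_{\ell,i}:=\frac{C_{1i}}{C_{11}},\qquad \chi_{\ell,i}:=\frac{\sqrt{C_{11}C_{ii}-C_{1i}^2}}{C_{11}} .$$
Then
$$y_1^\ell-x_1^\ell=s_\ell\xi_\ell,\qquad y_i^\ell-x_i^\ell=s_\ell(b_{\ell,i}\xi_\ell+\chi_{\ell,i}\zeta_{\ell,i}). \tag{6}$$
For each $i$, the variables $\xi_\ell$ and $\zeta_{\ell,i}$ are components of $z_\ell$ along two orthonormal vectors. They are therefore independent standard normals, independent of the past.

**Proposition 1 (Collapse).** There are $q_0\in(0,1)$, $c_0>0$, $K$, and a continuous function $\Lambda$ on $[q_0,1]$ with $\Lambda(q_0)<0<\Lambda(1)$, such that for all $q\in[q_0,1]$, $N\ge1$ and $i\ge2$,
$$\mathbb E\max_{0\le\ell\le N}|\log s_\ell-\Lambda(q)\ell|\le K\sqrt N,\qquad \mathbb E\max_{0\le\ell\le N}(\log\chi_{\ell,i}+c_0\ell)\le K\sqrt N .$$
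Moreover, $|b_{\ell+1,i}-b_{\ell,i}|\le\chi_{\ell,i}(1+|\zeta_{\ell,i}|)$.

**Proof:** See Appendix A.3.

#### 3.3.2 No Recovery under Noise

For a unit vector $v$, let $P:=I-vv^T$. The ***thickness*** of the sampling distribution around $v$ is
$$\delta_\ell:=\big(\operatorname{tr}(PC_\ell)/\operatorname{tr}C_\ell\big)^{1/2}.$$

**Proposition 2 (Confinement to a line).** There is $K_*$ such that the following holds for all small $\omega$. Let $f_0$ be a quadratic with minimum value $0$ and Hessian spectrum in $[1/2,2]$. Continue `ES-M` on $f_0$, under uniform noise, from a reachable state relabeled $\ell=0$. Suppose that
$$|\tilde f^0-f_0(x^0)|\le\omega,\quad f_0(x^0)\le e^{T^{2/3}},\quad|\log\operatorname{tr}\Sigma_0|\le T^{2/3},\quad\delta_0\le\omega^{K_*}. \tag{7}$$
Then, with probability at least $1-\gamma/4$, all iterates with $\ell<\ell_{\max}$ lie within distance $1$ of the line $x^0+\mathbb Rv$, and they converge if $\bar\alpha=0$.

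**Proof:** See Appendix A.4.

#### 3.3.3 The Counterexample

**Theorem 2 (Stagnation).** For the parameters fixed above, there are $K,\omega_0>0$ such that for every $\omega\in(0,\omega_0)$ there is a function $f$ satisfying $(\mathbf{A_S})$ and $(\mathbf{A_L})$ with the following properties.

1. Both $L$ and $\Delta$ lie in $[1,\exp(K\sqrt{\log(1/\omega)})]$.
2. The function has exactly one stationary point. On a half-space containing that point, it is a quadratic with Hessian spectrum in $[1/2,2]$.
3. Under uniform noise, with probability at least $1-\gamma$, the iterates of `ES-M` satisfy
$$\|g(x^\ell)\|\ge\frac\gamma{100}\|g(x^0)\|\ge1,\qquad f(x^\ell)-\underline f\ge\Big(\frac\gamma{100}\Big)^2\Delta\qquad\text{for all }\ell<\ell_{\max}.$$
If $\bar\alpha=0$, on the same event they converge to a nonstationary point of that half-space.

*Proof.* Throughout, $\omega$ is sufficiently small.

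**Step 1: Parameters.** Let $N:=\lceil2K_*T/c_0\rceil$ and $E:=\exp(K_0\sqrt N)$. By Proposition 1 and Markov's inequality, we can fix $K_0$ so that, for every $q\in[q_0,1]$, the slope process satisfies
$$E^{-1}\le s_\ell e^{-\Lambda(q)\ell}\le E,\qquad\chi_{\ell,i}\le Ee^{-c_0\ell}\qquad(\ell\le2N,\ i\ge2) \tag{8}$$
with probability at least $1-\gamma/4$. By continuity, choose $q$ with $\Lambda(q)=6K_0/\sqrt N$, that is, $e^{\Lambda(q)N}=E^6$.

Note that $E$ eventually exceeds every fixed power of $N$. Every fixed power of $E$ is $\exp(\mathcal O(\sqrt T))$.

**Step 2: The function.** Let $R:=E^{35}$, and let $\theta$ be uniform on $[0,1/4]$. Define
$$f_0(x):=\tfrac12(x_1-R)^2+\tfrac12(x_2-\theta x_1)^2+\tfrac12\sum_{i\ge3}x_i^2=\tfrac12R^2-Rx_1+\tfrac12x^TQx .$$
The spectrum of $Q$ lies in $[1/2,2]$, and the minimizer is $\underline x=(R,\theta R,0,\dots,0)$.

Declare each cell $[j,j+1)$, $j\in\mathbb Z$, *open* with probability $q$ and *closed* otherwise, independently. Let $\psi(t):=(t-j)^2(j+1-t)^2$ on each closed cell $[j,j+1)$, and $\psi:=0$ on open cells. Fix a smooth nonincreasing $\varphi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put
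$$f(x):=f_0(x)+E^{54}\,\varphi(x_1-E^9)\,\psi(\eta(x)),\qquad\eta(x):=E^3(x_2-\theta x_1). \tag{9}$$

We have $f\ge f_0$, with equality for $x_1\ge E^9+1$. Hence $(\mathbf{A_S})$ holds, $\underline f=0$, $\Delta=R^2/2$ and $\|g(x^0)\|=R$. The gradient is Lipschitz with $L=\mathcal O(E^{60})$.

The function $\eta$ is constant along $(1,\theta,0,\dots,0)$. Since $\varphi'\le0$, the derivative of $f$ along this vector is at most $x_1-R$. Thus
$$\|g(x)\|\ge R/3\quad\text{and}\quad f(x)\ge R^2/8\qquad\text{whenever }x_1\le E^9+1. \tag{10}$$
This proves assertions 1 and 2 for every realization of $f$. By averaging, it suffices to prove assertion 3 with the probability also taken over $f$.

**Step 3: Coupling with the slope process.** Run a slope process with the same vectors $z_\ell$. If no earlier trial has hit the cell of $\eta(y^\ell)$, let $B_\ell$ indicate that this cell is open. Otherwise draw $B_\ell$ afresh. For every value of $\theta$, this process has the law of the slope process. It is therefore independent of $\theta$.

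Except with probability $\gamma/4+o(1)$, it satisfies (8) and the following conditions for all $\ell\le2N$.

- (a) We have $\|z_\ell\|\le N$, and $\xi_j\ge1$ for some $j\in[11N/6,2N)$.
- (b) The numbers $0,y_1^0,\dots,y_1^{2N}$ are pairwise at least $E^{-2}$ apart.
- (c) If $\ell\ge N$, then $y_1^\ell\notin[E^9,E^9+2]$.
- (d) The numbers $\eta(y^\ell)$ lie in distinct cells, at distance at least $E^{-1}$ from $\mathbb Z$.

Condition (a) is immediate. The conditional density of $y_1^\ell$ is at most $1/s_\ell$. On (8), $s_\ell\ge E^{-1}$ throughout, and $s_\ell\ge E^5$ for $\ell\ge N$. A union bound gives (b) and (c).

For (d), condition on a slope process satisfying (b). As $\theta$ varies, each $\eta(y^\ell)$, and each difference of two such numbers, is uniform on an interval of length at least $E/4$. So (d) fails with probability $\mathcal O(N^2/E)$.

On this event, (6), (8) and the last assertion of Proposition 1 give
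$$s_\ell\le E^{13},\qquad|b_{\ell,i}|\le E^2,\qquad\|y^\ell\|\le E^{16}\qquad(\ell\le2N).$$
Let $\tau$ be the first index with $y_1^\tau>E^9$. For $\ell\le N$ we have $s_\ell\le E^7$, so $y_1^\ell\le E^8$. For $\ell\ge11N/6$ we have $s_\ell\ge E^{10}$, and always $x_1^\ell\ge0$. Hence (a) and (c) give
$$N<\tau<2N,\qquad y_1^\tau>E^9+2 .$$

We claim that `ES-M` on $f$ agrees with the slope process up to the trial $y^\tau$, and accepts that trial. Suppose that they agree before iteration $\ell\le\tau$. Then $x^\ell$ is the origin or lies over an open cell, so $f(x^\ell)=f_0(x^\ell)$. Therefore
$$\tilde f(y^\ell)-\tilde f^\ell+\tilde\beta\|y^\ell-x^\ell\|^2=-R(y_1^\ell-x_1^\ell)+(f-f_0)(y^\ell)+\mathcal O(E^{32}).$$
By (b), the first term on the right has absolute value between $E^{33}$ and $2E^{51}$. The second term vanishes if the cell is open or $\ell=\tau$. Otherwise, by (d), it is at least $E^{52}/4$. Thus (1) gives the claimed decision. The minimum step-size is inactive because $\operatorname{tr}\Sigma_\ell\ge E^{-2}$. The claim follows by induction.

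**Step 4: The line misses the minimizer.** Let $v$ be the unit vector along $(1,b_{\tau,2},\dots,b_{\tau,n})$. By (6) and (8),
$$\delta_\tau^2\le\sum_{i\ge2}\chi_{\tau,i}^2\le nE^2e^{-2c_0N}.$$
Lemma 1 and (a) give $\delta_{\tau+1}\le e^{-c_0N/2}\le\omega^{K_*}$. The quantities $f_0(y^\tau)$, $\operatorname{tr}\Sigma_{\tau+1}$ and $1/\operatorname{tr}\Sigma_{\tau+1}$ are bounded by fixed powers of $E$. Hence the state at time $\tau+1$ satisfies (7).

The tilt $b:=b_{\tau,2}$ of the slope process is independent of $\theta$. Except with further probability $\gamma/4$, we therefore have $|b-\theta|\ge\gamma/32$. Using only the first two coordinates,
$$\operatorname{dist}(\underline x,\ y^\tau+\mathbb Rv)\ge\frac{R|b-\theta|}{\sqrt{1+b^2}}-E^{16}\ge\frac{\gamma R}{41}-E^{16}\ge\frac{\gamma R}{50}+1. \tag{11}$$

**Step 5: The remaining iterations.** Every point with $x_1\le E^9+1$ satisfies
$$f_0(x)-f_0(y^\tau)\ge R-E^{32}>2\omega .$$
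A run continued on $f_0$ therefore never accepts such a point. Since $f\ge f_0$, with equality at all other points, the continued runs on $f$ and $f_0$ coincide.

The inequality $y_1^\tau>E^9+2$, the bound $\|y^\tau\|\le E^{16}$, and properties (7) and (11) are determined by $f$ and the actual run up to its stopping time $\tau+1$. They hold with probability at least $1-\gamma/2-o(1)$. We may thus apply Proposition 2 conditionally.

With total probability at least $1-\gamma$, all later iterates with $\ell<\ell_{\max}$ lie in the quadratic region and satisfy $\|x^\ell-\underline x\|\ge\gamma R/50$. Consequently $\|g(x^\ell)\|\ge\gamma R/100$ and $f(x^\ell)\ge(\gamma R/100)^2$. The earlier iterates are covered by (10). Convergence for $\bar\alpha=0$ is part of Proposition 2. ∎

**Corollary 1 (Separation).**

1. On the functions of Theorem 2, `ES-I` with the same $\tilde\beta$ and $\alpha_{\min}$ reaches $\|g(x^\ell)\|\le\omega^{1/3}$ within $1/\omega$ iterations, with probability tending to one as $\omega\to0$.
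2. Let $\tilde\beta=\alpha_{\min}=0$, and consider functions satisfying $(\mathbf{A_S})$ and $(\mathbf{A_L})$ with $L,\Delta\le1$. For small $\omega$, `ES-I` reaches gradient norm $K\omega^{(n+2)/(2n+6)}$ on each such function with probability at least $1-\gamma$. On some such function, under uniform noise, `ES-M` satisfies
$$\inf_{\ell\ge0}\|g(x^\ell)\|\ge\exp\big(-K\sqrt{\log(1/\omega)}\big)$$
with probability at least $1-\gamma$.

*Proof.* The assertions about `ES-I` follow by substitution in (4), letting $N\to\infty$ in the second case.

When $\tilde\beta=\alpha_{\min}=0$, dividing the objective and the noise by $\exp(K\sqrt{\log(1/\omega)})$ does not change the run. Apply this to Theorem 2. The new noise level is smaller than $\omega$, is continuous in $\omega$, and tends to zero with it. It therefore takes every sufficiently small value, and the stated bound follows. ∎

**Table 1.** Worst-case noise-limited gradient norm for $L,\Delta\le1$, fixed dimension and fixed confidence.

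| Method | Matrix | Accuracy |
|---|---|---|
| `DAES`, under the tuning conditions of [11] | identity | $\mathcal O(\omega^{1/2})$ |
| `ES-I`, $\alpha_{\min}=\sqrt\omega$ | identity | $\mathcal O(\omega^{1/2})$ |
| `ES-I`, no safeguards | identity | $\mathcal O(\omega^{(n+2)/(2n+6)})$ |
| (1+1)-CMA-ES, no safeguards | adapted | at least $\exp(-K\sqrt{\log(1/\omega)})$ |

## 4 Conclusion

For the standard elitist strategy, fixing the transformation matrix changes the worst-case guarantee. With the identity, the noise-limited accuracy is a power of $\omega$. With the usual matrix update, it is worse than every power. A sufficient descent test and a minimum root-mean-square step of order $\sqrt\omega$ do not prevent the failure within a polynomial budget. An extension of [11] to adapted matrices therefore cannot rest on these two safeguards alone.

The result is asymptotic. The function depends on $\omega$ and the constants are large, so we make no claim about typical benchmark behavior. We have not treated population-based or non-elitist `MAES`, normalized directions, extrapolation, active updates, restarts, or caps on the step-size or condition number. We also do not know whether the lower bound in Table 1 is sharp.

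## Appendix A: Proofs of the Supporting Results

### A.1 Proof of Lemma 1

We have $(1-c)^{-1}=1+2/(n^2+4)\le e^{1/(2d)}$. The lower matrix bound follows from $a_\ell\ge1-c$.

Since $C_\ell\succeq c\,p_\ell p_\ell^T$ in `ES-M`, we have $\|M_\ell^{-1}p_\ell\|\le c^{-1/2}$. Hence $\|M_\ell^{-1}p_{\ell+1}\|\le c^{-1/2}+\|z_\ell\|$. As $c\le1/5$, this gives the upper matrix bound. For `ES-I` both matrix bounds are trivial.

The identity $\nu_{\ell+1}=S_\ell-11(\nu_{\ell+1}-\nu_\ell)$ and (3) give the lower bound on $\hat\sigma_{\ell+1}/\hat\sigma_\ell$, with equality when the bound is inactive.

If the bound is active, then $\frac45e^{-2/9}\operatorname{tr}\Sigma_\ell\le\alpha_{\min}^2$. Since always $\operatorname{tr}\Sigma_\ell\ge\alpha_{\min}^2$, we also have $\sigma_{\ell+1}\le\sigma_\ell/\sqrt{1-c}$. Together with $\nu_{\ell+1}-\nu_\ell\le1/12$, this gives $\hat\sigma_{\ell+1}\le e\hat\sigma_\ell$.

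Finally, $\sigma_\ell\le\hat\sigma_\ell\le e^7\sigma_\ell$ because $\nu_\ell\in[0,1]$ and $d\ge2$. ∎

### A.2 Proof of Theorem 1

We combine the objective with a penalty for an unsuitable step-size, as in [1, 13]. For a large constant $J=J(n)$, put
$$u_\ell:=\log\frac{JL\hat\sigma_\ell}{\varepsilon},\qquad Y_\ell:=\frac{L(\tilde f^\ell-\underline f+\omega)}{\varepsilon^2}\ge0 .$$
The sequence $Y_\ell$ is nonincreasing, and $|u_{\ell+1}-u_\ell|\le1$. Let $\tau'$ be the first index with $\hat\sigma_\ell<J\omega/\varepsilon$, and consider $\ell<\min\{\ell_\varepsilon,\tau'\}$.

*Small steps: $u_\ell\le1$.* With probability at least $0.45$, the component of $z_\ell$ along $-g(x^\ell)$ is at least $0.1$ and $\|z_\ell\|^2\le100n$. The left side of (1) minus its right side is then at most
$$-0.1\,\varepsilon\sigma_\ell+150nL\sigma_\ell^2+2\omega\le-\varepsilon\sigma_\ell/20,$$
provided that $J$ is large. The iteration succeeds and lowers the stored value by at least $\varepsilon\sigma_\ell/20$.

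*Large steps: $u_\ell\ge1$.* Call a success *poor* if $\|g(y^\ell)\|>\varepsilon$ and $Y_\ell-Y_{\ell+1}<\kappa$. If $\omega\le\kappa\varepsilon^2/L$, a poor success requires
$$|f(y^\ell)-\tilde f^\ell|\le2\kappa\varepsilon^2/L\quad\text{and}\quad|g_i(y^\ell)|>\varepsilon/\sqrt n\ \text{ for some }i .$$
Fix $i$ and condition on the other coordinates of $y^\ell$. Divide the resulting line into intervals of length $l:=\varepsilon/(2L\sqrt n)$. On an interval containing such a point, $|g_i|\ge\varepsilon/(2\sqrt n)$. The first condition therefore holds on at most a fraction $16n\kappa$ of that interval.

The Gaussian density has total variation at most $1/\sigma_\ell$. Summing over the intervals and over $i$, a poor success has probability at most
$$16n^2\kappa(1+l/\sigma_\ell)\le16n^2\kappa(1+e^7J).$$
Fix $\kappa$ to make this at most $0.1$. For large $K$, the hypothesis on $\varepsilon$ gives $\omega\le\kappa\varepsilon^2/L$ and makes the minimum step-size inactive in this regime.

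*Hitting time.* Let $V_\ell:=K_1Y_\ell+|u_\ell|+1$ before $\ell_\varepsilon$, and $V_{\ell_\varepsilon}:=0$. For large $K_1$, its conditional drift is bounded as follows.

- If $u_\ell\le-1$, it is at most $-(0.45-0.55\cdot\frac29)/d$.
- If $|u_\ell|<1$, it is at most $-1$, because the expected decrease of $Y_\ell$ is bounded below.
- If $u_\ell\ge1$, it is at most $(0.1-0.9\cdot\frac29)/d$. Indeed, every outcome other than a poor success lowers $V_\ell$ by at least $2/(9d)$.

Optional stopping gives $\mathbb E\min\{\ell_\varepsilon,\tau'\}\le K\,\mathbb EV_0$. Markov's inequality yields the first term of (4). If $\varepsilon\alpha_{\min}\ge K\omega$, then $\tau'=\infty$ and we are done.

*Step-size collapse.* In general, consider
$$K_2Y_\ell+\exp(2d\max\{-u_\ell,0\}).$$
For large $K_2$ this is a supermartingale up to $\min\{\ell_\varepsilon,\tau'\}$. For $u_\ell\le-1$ this follows from $0.45e^{-2}+0.55e^{4/9}<1$. For $|u_\ell|<1$ the first term compensates for the bounded change in the second. For $u_\ell\ge1$ the second term stays equal to $1$.

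Its initial value is at most $K(1+L\Delta/\varepsilon^2)$. At $\tau'$ it is at least $(\varepsilon^2/(J^2L\omega))^{n+2}$. This bounds $\mathbb P(\tau'<\ell_\varepsilon)$ by the last term of (4). ∎

### A.3 Proof of Proposition 1

Take $q_0:=1/(10d)$. All constants below are uniform in $q\in[q_0,1]$. Fix $i$ and omit it from the notation. The triples $(S_\ell,|\xi_\ell|,|\zeta_\ell|)$ are i.i.d. with independent components, and $\mathbb ES_\ell=q/2$.

**Step 1: A scalar recursion.** Let $\pi_\ell:=(p_\ell)_1/\sqrt{(C_\ell)_{11}}\in[0,c^{-1/2}]$. It is unchanged after a failure. After a success,
$$\pi_{\ell+1}=\frac{\pi_\ell^+}{\sqrt{a_\ell+c(\pi_\ell^+)^2}},\qquad\text{where}\quad\pi_\ell^+:=(1-c_c)\pi_\ell+h_\ell\sqrt{c_c(2-c_c)}\,|\xi_\ell|. \tag{12}$$
Put $X_\ell:=S_\ell\log(a_\ell+c(\pi_\ell^+)^2)$. By (2) and Lemma 1,
$$\log s_\ell=\sum_{j<\ell}\Big(\frac{11S_j-2}{9d}+\frac{X_j}2\Big)+\mathcal O(1),\qquad-\frac{S_\ell}{2d}\le X_\ell\le S_\ell\log(3+\xi_\ell^2). \tag{13}$$

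**Step 2: Loss of memory.** Run two copies of the Markov chain $(\nu_\ell,\pi_\ell)$ with the same inputs, from arbitrary states in $[0,1]\times[0,c^{-1/2}]$. Their indicators $h_j$ can differ only if
$$|\nu_{j+1}-0.44|\le(11/12)^{j+1}. \tag{14}$$
Let $m:=\lfloor j/26\rfloor$, and condition on all success indicators except $S_j,S_{j-13},\dots,S_{j-13(m-1)}$. Since $(11/12)^{13}<1/3$, distinct patterns of these $m$ indicators give values of $\nu_{j+1}$ at least $\frac1{24}(11/12)^{13m}$ apart. For large $j$, at most one pattern satisfies (14). Hence (14) has probability at most $(1-q_0/2)^m$.

Thus, except with probability $K\varrho^\ell$, the two copies have the same $h_j$ for all $j\in[\ell/2,\ell]$. Each success in this range then multiplies the distance between their values of $\pi$ by at most $(1-c_c)/\sqrt{1-c}<1$. The expected product of these factors is exponentially small in $\ell$.

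For fixed $h_\ell$, the variable $X_\ell$ is uniformly Lipschitz in $\pi_\ell$. On the exceptional event we use (13) and the Cauchy–Schwarz inequality. The two copies therefore satisfy
$$\mathbb E|X_\ell-X_\ell'|\le K\varrho^\ell. \tag{15}$$

**Step 3: The step length.** Let $F_\ell(\nu,\pi)$ be the expectation of $X_\ell$ from the starting state $(\nu,\pi)$. By the Markov property, the intervals $[\inf F_\ell,\sup F_\ell]$ are nested. By (15), there is a number $\bar X(q)$ with $|F_\ell-\bar X(q)|\le K\varrho^\ell$. It is a uniform limit of polynomials in $q$, so it is continuous.

We now use Gordin's martingale decomposition [7]. The function $\Gamma:=\sum_\ell(F_\ell-\bar X)$ is bounded, and
$$\sum_{j<\ell}(X_j-\bar X)+\Gamma(\nu_\ell,\pi_\ell)$$
is a martingale whose increments have bounded second moments. Doob's inequality gives
$$\mathbb E\max_{\ell\le N}\Big|\sum_{j<\ell}(X_j-\bar X)\Big|\le K\sqrt N. \tag{16}$$
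The same bound holds for $\sum_{j<\ell}(S_j-q/2)$. The first estimate follows, with
$$\Lambda(q):=\frac{11q/2-2}{9d}+\frac{\bar X(q)}2 .$$
By (13), $-q/(4d)\le\bar X(q)\le q\log2$. Hence $\Lambda(1)\ge\frac7{18d}-\frac1{8d}>0$ and $\Lambda(q_0)<0$.

**Step 4: The width.** Define the transverse component of the path by
$$\rho_\ell:=\frac{(p_\ell)_i-b_\ell(p_\ell)_1}{\chi_\ell\sqrt{(C_\ell)_{11}}},\qquad\rho_\ell^+:=(1-c_c)\rho_\ell+h_\ell\sqrt{c_c(2-c_c)}\,\zeta_\ell .$$
At a success, put $m:=c(\pi_\ell^+)^2/a_\ell$ and $m':=c(\rho_\ell^+)^2/a_\ell$. In the coordinates $(\xi,\zeta)$ of (6), the old $\{1,i\}$ block of $C$ is the identity. The new block is $a_\ell I+c(\pi_\ell^+,\rho_\ell^+)^T(\pi_\ell^+,\rho_\ell^+)$. Its entries and determinant give
$$\frac{\chi_{\ell+1}^2}{\chi_\ell^2}=\frac{1+m+m'}{(1+m)^2},\qquad|b_{\ell+1}-b_\ell|=\chi_\ell\frac{\sqrt{mm'}}{1+m},\qquad\rho_{\ell+1}=\frac{\rho_\ell^+}{\sqrt{a_\ell(1+m)(1+m+m')}}. \tag{17}$$

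Define $\tilde\pi_\ell$, $\tilde X_\ell$ and $\tilde m$ in the same way as $\pi_\ell$, $X_\ell$ and $m$, but with $|\zeta_\ell|$ in place of $|\xi_\ell|$ in (12). Then $(\tilde X_\ell)$ has the same law as $(X_\ell)$.

The map $t\mapsto t/\sqrt{a_\ell+ct^2}$ is increasing. Induction using the last formula in (17) therefore gives $|\rho_\ell|\le\tilde\pi_\ell$ and
$$m'\le\tilde m\le\tfrac54(1+|\zeta_\ell|)^2 .$$
The middle formula in (17) now proves the bound on the tilt. The first formula gives, at a success,
$$2\log\frac{\chi_{\ell+1}}{\chi_\ell}\le\tilde X_\ell-X_\ell-\log\Big(1+\frac{m\tilde m}{1+m+\tilde m}\Big). \tag{18}$$
At a failure, $\chi_\ell$ is unchanged and $X_\ell=\tilde X_\ell=0$.

Divide time into blocks of $14$ iterations. Call a block *good* if it consists of $13$ failures followed by a success with $|\xi_\ell|,|\zeta_\ell|\ge1$. Blocks are good independently, with probability bounded below.

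At the end of a good block, $\nu_{\ell+1}<\frac13+\frac1{12}<0.44$. Hence $h_\ell=1$ and $m,\tilde m\ge c\,c_c$. The last logarithm in (18), which is always nonnegative, is then at least a positive constant.

Sum (18). Apply (16) to both $X$ and $\tilde X$, whose means $\bar X$ cancel, and apply Doob's inequality to the number of good blocks. This proves the second estimate. ∎

### A.4 Proof of Proposition 2

In this proof, "with high probability" means with failure probability at most $\gamma/100$, after enlarging $K$ and decreasing $\omega$. We use fewer than $25$ such events. The constants $K$ do not depend on $K_*$, which is chosen last.

**Step 1: A projected run.** Let $\Pi$ be the orthogonal projection onto $x^0+\mathbb Rv$. Write
$$f_0(\Pi x)=f_*+\tfrac k2t(x)^2,\qquad k\in[1/2,2],$$
where $t$ is the coordinate along the line, measured from the minimizer on the line.

The *projected run* uses the same Gaussian vectors and noise. It evaluates $f_0(\Pi y^\ell)$ in place of $f_0(y^\ell)$, and it uses $\|\Pi y^\ell-\Pi x^\ell\|$ in (1). Steps 1–4 concern this run. Put
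$$t_\ell:=t(x^\ell),\qquad s_\ell^2:=v^T\Sigma_\ell v,\qquad G_\ell:=\tilde f^\ell-f_*+\omega\in\big[\tfrac k2t_\ell^2,\ \tfrac k2t_\ell^2+2\omega\big].$$
Let $\xi$ be the standard normal component of the step along the line, oriented towards the minimizer, and let $\omega U$ be the new noise. The iteration succeeds exactly when
$$D(\xi,U):=G_\ell-\tfrac k2(|t_\ell|-s_\ell\xi)^2-\tilde\beta s_\ell^2\xi^2-\omega(U+1)\ge0. \tag{19}$$
Moreover,
$$G_{\ell+1}\le G_\ell-\max\{D,0\},\qquad D\ge k|t_\ell|s_\ell\xi-2s_\ell^2\xi^2-2\omega. \tag{20}$$

Define
$$\bar S_\ell:=\mathbb E_\ell S_\ell,\qquad w_\ell:=2+\log(3+\|z_\ell\|^2),\qquad W_\ell:=\sum_{j<\ell}S_jw_j .$$
The Cauchy–Schwarz inequality gives $\mathbb E_\ell[S_\ell w_\ell]\le K\bar S_\ell^{1/2}$. Since $\operatorname{tr}\Sigma_0\ge\alpha_{\min}^2$, Lemma 1 gives
$$\delta_\ell^2\le e^{W_\ell}\delta_0^2,\qquad\operatorname{tr}\Sigma_\ell\le e^{14+W_\ell}\operatorname{tr}\Sigma_0, \tag{21}$$
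and, if $\bar\alpha=0$,
$$\Sigma_\ell\preceq e^{14+W_\ell-4\ell/(9d)}\,\Sigma_0. \tag{22}$$

**Step 2: The run nears the noise level in $\mathcal O(T)$ iterations.** Let
$$r_\ell:=\sqrt{G_\ell+\omega},\qquad\hat s_\ell:=s_\ell\hat\sigma_\ell/\sigma_\ell,\qquad u_\ell:=\log(r_\ell/\hat s_\ell),\qquad I_\ell:=\log(\hat s_{\ell+1}/\hat s_\ell).$$
By Lemma 1, $I_\ell\le w_\ell$. Also $I_\ell\ge3/(4d)$ at a success, and $I_\ell\ge-2/(9d)$ at a failure.

For a large constant $J$, let $\tau_1$ be the first index with $G_\ell\le T\omega$, and let $\tau_2$ be the first with $r_\ell\hat s_\ell\le J\omega$. Before $\tau_0:=\min\{\tau_1,\tau_2\}$ we have $r_\ell^2/2\le t_\ell^2\le4r_\ell^2$. For a large constant $u_*$, there are three cases.

*Case $u_\ell\ge u_*$.* By (20), every $\xi\in[0.1,3]$ gives a success, so $\bar S_\ell\ge0.45$. Therefore
$$\mathbb E_\ell e^{-2I_\ell}\le0.45e^{-3/(2d)}+0.55e^{4/(9d)}=:\varrho<1. \tag{23}$$
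The last inequality holds because the expression is convex in $1/d$, equals $1$ at $0$, and is below $0.9$ at $1/2$. Jensen's inequality gives $\mathbb E_\ell I_\ell\ge-\frac12\log\varrho>0$.

*Case $u_\ell\le-u_*$.* Success requires $|t(y^\ell)|\le2r_\ell$, so $\bar S_\ell\le Ke^{-u_*}$. The minimum step-size is inactive, since $s_\ell\ge e^{-7}\sqrt{T\omega}$. Hence $I_\ell\le-2/(9d)+S_\ell w_\ell$, and $\mathbb E_\ell I_\ell\le-1/(9d)$.

*Case $|u_\ell|<u_*$.* With probability bounded below, $s_\ell\xi\in[|t_\ell|/16,|t_\ell|/8]$. Then (20) gives $D\ge t_\ell^2/64-2\omega\ge r_\ell^2/200$. Hence $\log r_\ell$ has drift bounded above by a negative constant.

Consider $V_\ell:=\log(r_\ell^2/\omega)+\kappa|u_\ell|\ge0$, with $\kappa\le1$. Since $r_\ell$ is nonincreasing,
$$V_{\ell+1}-V_\ell\le\log(r_{\ell+1}/r_\ell)+\kappa\big(|u_\ell-I_\ell|-|u_\ell|\big).$$
In the first case, the bracket is at most $-I_\ell+2\max\{w_\ell-u_*,0\}$. In the second it equals $I_\ell$. In the third its expectation is at most $K$.

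Taking $u_*$ large and then $\kappa$ small makes the drift of $V_\ell$ uniformly negative before $\tau_0$. By (7), $V_0\le KT$. Hence $\mathbb E\tau_0\le KT$.

It remains to exclude $\tau_2<\tau_1$. Let $Z_\ell:=e^{2u_\ell}$. By (23) and the lower bounds on $I_\ell$, we have $\mathbb E_\ell Z_{\ell+1}\le\varrho Z_\ell+K$ before $\tau_0$. Thus
$$\mathbb E[Z_\ell;\ \ell\le\tau_0]\le\varrho^\ell Z_0+K,\qquad Z_0\le e^{3T^{2/3}} .$$
If $\ell=\tau_2<\tau_1$, then $Z_\ell\ge T^2/J^2$ and $\hat s_\ell\le J\sqrt{\omega/T}$. The latter inequality forces $\ell\ge T$, by (7) and $I_j\ge-1/9$. Consequently
$$\mathbb P(\tau_2<\tau_1,\ \tau_2\le T^{3/2})\le KT^{3/2}J^2/T^2\to0 .$$
By Markov's inequality,$$\tau_1\le KT\quad\text{and}\quad W_{\tau_1}\le KT\qquad\text{with high probability.} \tag{24}$$

**Step 3: The final phase when $\bar\alpha=0$.** The conditional density of $D$ is at most $1/(2\omega)$. Therefore
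$$\mathbb E_\ell[G_\ell-G_{\ell+1}]\ge\int_0^{2\omega\bar S_\ell}\Big(\bar S_\ell-\frac y{2\omega}\Big)\,dy=\omega\bar S_\ell^2 .$$
It follows that $\mathbb E\sum_{\ell\ge\tau_1}\bar S_\ell^2\le T$. Young's inequality gives
$$\mathbb E_\ell[S_\ell w_\ell]\le\frac1{9d}+K\bar S_\ell^2 .$$

The martingale $W_\ell-\sum_{j<\ell}\mathbb E_j[S_jw_j]$ has increments of bounded conditional variance. By Doob's inequality on dyadic ranges of $\ell$, it ever exceeds $T+\ell/(9d)$ with probability at most
$$K\sum_{j\ge0}\frac{2^j}{(T+2^j)^2}=\mathcal O(1/T).$$
Together with (24), this shows that, with high probability, $W_\ell\le KT+2\ell/(9d)$ for all $\ell$. By (22),
$$\sum_{\ell<\ell_{\max}}\sqrt{\operatorname{tr}\Sigma_\ell}\le\omega^{-K},\qquad\sum_{\ell<\ell_{\max}}\sqrt{\operatorname{tr}(P\Sigma_\ell)}\le\delta_0\,\omega^{-K}. \tag{25}$$

**Step 4: The final phase when $\bar\alpha>0$.** Let $\tau_3$ be the first index with $\delta_\ell^2>1/2$. Before $\tau_3$ we have $s_\ell^2\ge\bar\alpha^2\omega/2$. Put $\xi_0:=\min\{1,|t_\ell|/(8s_\ell)\}$. By (19),
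$$D_0:=D(\xi_0,-1)\ge\big(G_\ell-\tfrac k2t_\ell^2\big)+\tfrac14|t_\ell|s_\ell\xi_0\ge\kappa\min\{G_\ell,\omega\}.$$
For the last inequality, either the first summand is at least $G_\ell/2$, or $t_\ell^2\ge G_\ell/2$.

Map each $(\xi,U)$ to its midpoint with $(\xi_0,-1)$. Since $D$ is concave, this sends $\{D\ge0\}$ into $\{D\ge D_0/2\}$. The Jacobian is $1/4$, and the density at the image is at least $e^{(\xi^2-1)/4}$ times the density at $(\xi,U)$. Hence
$$\bar S_\ell\ge\mathbb P_\ell(D\ge D_0/2)\ge\tfrac16\,\mathbb E_\ell\big[S_\ell e^{\xi^2/4}\big]\ge\tfrac16\bar S_\ell. \tag{26}$$
The other components of $z_\ell$ are independent of $S_\ell$. Thus (26) also gives $\mathbb E_\ell[S_\ell w_\ell]\le K\bar S_\ell$.

Consider the nonnegative, nonincreasing sequence
$$\Psi_\ell:=G_\ell/\omega+\log(1+G_\ell/\omega^{A+2}),\qquad\Psi_{\tau_1}\le KT .$$
When $G_\ell\ge\omega^{A+2}$, (20) and (26) show that its expected decrease is at least $\kappa\bar S_\ell$. When $G_\ell<\omega^{A+2}$, (19) gives $\bar S_\ell\le\omega^{A+1}$. Therefore
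$$\mathbb E\sum_{\tau_1\le\ell<\min\{\ell_{\max},\tau_3\}}S_\ell w_\ell\le KT .$$
With (24), we obtain $W_{\min\{\ell_{\max},\tau_3\}}\le KT$ with high probability. For large $K_*$, (21) then rules out $\tau_3\le\ell_{\max}$. Since $\ell_{\max}=\lceil\omega^{-A}\rceil$, (21) gives (25) in this case too.

**Step 5: Return to the actual run.** The terms in (25) are known before the corresponding step is drawn. Stop when either bound would be exceeded, and apply Markov's inequality. With high probability, the projected run satisfies
$$\sum_{\ell<\ell_{\max}}\|y^\ell-x^\ell\|\le B,\qquad\sum_{\ell<\ell_{\max}}\|P(y^\ell-x^\ell)\|\le\delta_0B, \tag{27}$$
where $B=\omega^{-K}\ge\|\nabla f_0(x^0)\|$.

Let $\mathcal E(x):=f_0(x)-f_0(\Pi x)$, and let $Q$ be the Hessian of $f_0$. Then
$$\nabla\mathcal E(x)=P\nabla f_0(x)+vv^TQ(x-\Pi x).$$
On (27), all trial segments lie within $B$ of $x^0$ and within $\delta_0B$ of the line. On these segments the two terms have norms at most $3B$ and $2\delta_0B$. Hence the numbers
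$$e_\ell:=|\mathcal E(y^\ell)-\mathcal E(x^\ell)|+\|P(y^\ell-x^\ell)\|^2$$
satisfy $\sum_{\ell<\ell_{\max}}e_\ell\le6\delta_0B^2$. Choose $K_*$ so that this is at most $\omega^2$.

While the actual and projected runs agree, their acceptance thresholds for the fresh noise differ by at most $e_\ell$. Given the past and $z_\ell$, they first disagree at iteration $\ell$ with probability at most $e_\ell/(2\omega)$. The probability of a first disagreement while $\sum_{j\le\ell}e_j\le\omega^2$ is thus at most $\omega/2$.

So the actual run satisfies (27) with probability at least $1-\gamma/4$. Its iterates then stay within $\delta_0B\le1$ of the line. If $\bar\alpha=0$, their path has finite length, and they converge. ∎
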